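\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\hybrid}{\mathcal{H}}
\newcommand{\setto}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multiple Barrier Functions for Geometric Hybrid Systems:\\ A Short Proof of Forward Pre-Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jirwankar, Ochoa, Montenegro, and Sanfelice showed that the feedback defined by a locally Lipschitz multiple control barrier function renders a closed set forward pre-invariant for a hybrid system on a $C^1$-manifold. We give a short, self-contained proof under the same hypotheses. Instead of integrating a barrier function from the time of exit, we examine the first time at which a violated component attains its maximum. The argument proves their underlying barrier certificate when the barrier is upper semicontinuous on the closure of the flow set near the boundary of the safe set. Without such a hypothesis, the certificate as printed is false. For compact-valued, weakly measurable input constraints, we also prove their measurable selection and safety-filter theorems without using a selection theorem.
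\end{abstract}

\section{Introduction}
\label{sec:introduction}

A hybrid system evolves by flows and by jumps~\cite{GST}, and its safety is usually expressed as the invariance of a set of states. When that set is described by finitely many inequalities $B_i\leq0$, barrier function theorems reduce invariance to pointwise conditions: no jump leaves the set, and $B_i$ does not increase along flows at nearby states where it is positive.

Jirwankar, Ochoa, Montenegro, and Sanfelice~\cite{JOMS} develop this theory on $C^1$-manifolds, with nonsmooth barriers and state-dependent inputs. Their main result has two forms: a certificate for closed-loop systems~\cite[Theorem~1]{JOMS}, and a forward pre-invariance theorem for multiple control barrier functions (mCBFs)~\cite[Theorem~3]{JOMS}. The proof integrates one component $B_i$ along a solution, starting at the time when the solution exits the set. This is an awkward place to work. Several constraints may be violated alternately just after that time, and the certificate assumes $B_i$ to be Lipschitz only where it is positive.

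We work instead at the \emph{first time at which a violated component attains its maximum}. The component is positive there, so it is Lipschitz nearby and does not increase along the solution. Hence the maximum was already attained earlier, which is a contradiction. All of the calculus takes place on one short interval and in one chart. This leads to the following results.

\begin{enumerate}
\item We prove the barrier certificate (Theorem~\ref{thm:barrier}) from the definitions and two textbook facts of real analysis. We assume that each $B_i$ is upper semicontinuous on the closure of the flow set, near the boundary of the safe set. This assumption is absent from the statement of~\cite[Theorem~1]{JOMS}, which is false as printed (Example~\ref{ex:usc}). The proof given there tacitly uses continuity.

\item We obtain the mCBF theorem~\cite[Theorem~3]{JOMS} exactly as stated (Theorem~\ref{thm:mCBF}), since its hypotheses already imply the required semicontinuity.

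\item For compact-valued, weakly measurable input constraints, we prove the theorems on optimal selections and safety filters~\cite[Theorems~5 and~7]{JOMS} with no added hypothesis (Theorems~\ref{thm:selection} and~\ref{thm:filter}). One explicit tie-breaking function replaces the measurable maximum theorem~\cite[Theorem~18.19]{AB}.
\end{enumerate}

\emph{Relation with previous work.} The closest earlier result is the Euclidean certificate of Maghenem and Sanfelice~\cite[Theorems~1 and~4]{MS}. The proof in~\cite{JOMS} follows the proof of their Theorem~1, and we keep its separation of flows from jumps and its use of the tangent cone. Remark~\ref{rem:comparison} lists the steps that we remove. Nonsmooth barrier functions are studied in~\cite{GCE}, multiple control barrier functions in~\cite{IGSD}, and continuously differentiable ones on vector bundles in~\cite{CLFFD}. For continuous-time systems in Euclidean space, short invariance proofs use a first crossing of a single $C^1$ barrier~\cite[Theorem~1]{MV}, or the monotonicity of each constraint violation~\cite{RKPK}.

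Our tools are classical, and the contribution is the way they are combined. Arguing at an extremal time is the standard device for differential inequalities~\cite{Walter}. The formula for the derivative of a Lipschitz function along a curve can be found in~\cite{FilippovBook}. Selection by lexicographic minimization goes back at least to Filippov~\cite{Filippov}; see also~\cite{FH}. Our tie-breaking function is modeled on Rader's construction of semicontinuous utility functions~\cite{Rader}.

\section{Notation and Preliminaries}
\label{sec:preliminaries}

We use the setting of~\cite{JOMS}; see also~\cite{JOS}. Throughout, $\M$ is a $C^1$-manifold and $\I=\{1,\dots,N\}$ is a finite index set. The closure and boundary of a set $S$ are $\overline S$ and $\partial S$. For a set-valued map $\Phi$, we write $\Phi^{-1}(A)\coloneqq\{x:\Phi(x)\cap A\neq\varnothing\}$. By convention, $\sup\varnothing=-\infty$ and $\min\varnothing=+\infty$.

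\subsection{Real Analysis}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} An upper semicontinuous real function on a nonempty compact set has a nonempty compact set of maximizers. The same holds for minimizers of a lower semicontinuous function.
\item\label{F2} A Lipschitz function of an absolutely continuous curve in $\R^n$ is absolutely continuous. An absolutely continuous real function on an interval is differentiable almost everywhere, and it is nonincreasing if its derivative is nonpositive almost everywhere.
\end{enumerate}

\subsection{Nonsmooth Analysis on Manifolds}

A chart identifies a neighborhood of $x\in\M$ with an open subset of $\R^n$, and tangent vectors with elements of $\R^n$. The following notions are defined through this identification and do not depend on the chart. A function is \emph{locally Lipschitz} if it is so in coordinates. A vector $v$ belongs to the \emph{tangent cone} $\mathrm T^{\M}_C(x)$ of a set $C$ at $x\in C$ if $x+s_kv_k\in C$ for some sequences $s_k\searrow0$ and $v_k\to v$. If $f$ is Lipschitz near $x$, its \emph{generalized directional derivative} is
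\[
f^\circ(x,v)\coloneqq\limsup_{x'\to x,\ s\searrow0}\frac{f(x'+sv)-f(x')}{s}.
\]

A curve in $\M$ is \emph{locally absolutely continuous} if its composition with every $C^1$ function $\M\to\R$ is. Testing with cutoff functions, and with their products with coordinate functions, shows that such a curve is continuous and is locally absolutely continuous in each chart.

\subsection{Geometric Hybrid Dynamical Systems}

A geometric hybrid system $\hybrid=(C,F,D,G,\M)$ consists of sets $C,D\subset\M$ and set-valued maps $F$ and $G$ with $F(x)\subset\mathrm T_x\M$ and $G(x)\subset\M$. No regularity of these data is assumed.

A \emph{solution} $\phi$ is a finite or infinite sequence of locally absolutely continuous curves $\phi(\cdot,j):I^j\to\M$, $j=0,1,\dots$, with $\phi(0,0)\in\overline C\cup D$. Here $I^j=[t_j,t_{j+1}]$ with $0=t_0\leq t_1\leq\cdots$, except that a last interval may be open on the right or unbounded. The curves must satisfy:
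\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $\phi(t,j)\in C$ for all $t$ in the interior of $I^j$, and $\frac{d\phi}{dt}(t,j)\in F(\phi(t,j))$ for almost all such $t$;
\item $\phi(t_{j+1},j)\in D$ and $\phi(t_{j+1},j+1)\in G(\phi(t_{j+1},j))$ whenever $I^j$ is not the last interval.
\end{enumerate}
A set is \emph{forward pre-invariant} for $\hybrid$ if every solution that starts in it takes all of its values in it.

\section{Barrier Certificates for Set Invariance}
\label{sec:barrier}

Given $\hybrid$, a nonempty set $S\subset C\cup D$, and a function $B=(B_i)_{i\in\I}:\dom B\to\R^N$, let
\[
S_i\coloneqq\{x\in C\cup D:B_i(x)\leq0\},\qquad M_i\coloneqq\{x\in\partial S:B_i(x)=0\}.
\]

\begin{definition}[{Multiple barrier function candidate~\cite[Section~4]{JOMS}}]
\label{def:candidate}
The function $B$ is a \emph{multiple barrier function candidate} for $\hybrid$ with respect to $S$ if
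\begin{enumerate}
\item $\overline C\cup D\cup G(D)\subset\dom B$ and $S=\bigcap_{i\in\I}S_i$;
\item each $M_i$ has an open neighborhood $U_i$ such that $B_i$ is locally Lipschitz on an open set containing $(U_i\setminus S_i)\cap\overline C$.
\end{enumerate}
\end{definition}

\begin{assumption}
\label{ass:usc}
There is an open set $W\supset\partial S$ such that the restriction of each $B_i$ to $W\cap\overline C$ is upper semicontinuous.
\end{assumption}

In particular, Assumption~\ref{ass:usc} holds when $B$ is continuous on $\overline C$.

\begin{theorem}[Barrier certificate]
\label{thm:barrier}
Let $B$ be a multiple barrier function candidate for $\hybrid=(C,F,D,G,\M)$ with respect to a closed set $S$, with sets $U_i$ as in Definition~\ref{def:candidate}. Suppose that Assumption~\ref{ass:usc} holds and that, for each $i\in\I$,
\begin{subequations}
\begin{align}
B_i^\circ(x,v)&\leq0 &&\forall x\in(U_i\setminus S_i)\cap C,\quad\forall v\in F(x)\cap\mathrm T^{\M}_C(x),\label{eq:flow}\\
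B_i(g)&\leq0 &&\forall x\in D\cap S,\quad\forall g\in G(x),\label{eq:jump}\\
G(D\cap S)&\subset C\cup D.\label{eq:land}
\end{align}
\end{subequations}
Then $S$ is forward pre-invariant for $\hybrid$.
\end{theorem}

\begin{proof}
By~\eqref{eq:jump} and~\eqref{eq:land}, a jump from $S$ lands in $S$. By induction on $j$, it suffices to show that a flow $y\coloneqq\phi(\cdot,j)$ of a solution stays in $S$ if it starts there. Suppose not, and let $a\coloneqq\inf\{t\in I^j:y(t)\notin S\}$. As $S$ is closed, $y(a)\in\partial S\subset S$, and there are times $b>a$ arbitrarily close to $a$ with $y(b)\notin S$.

For each $i$, either $B_i(y(a))<0$ or $y(a)\in M_i\subset U_i$. By~\ref{S1} and Assumption~\ref{ass:usc}, we can take $b$ so close to $a$ that $y((a,b])\subset C$, each $B_i\circ y$ is upper semicontinuous on $[a,b]$, and, for each $i$, either $B_i\circ y<0$ on $[a,b]$ or $y([a,b])\subset U_i$. Since $y(b)\in C\setminus S$, some $h\coloneqq B_i\circ y$ has $h(b)>0$. For this $i$, we must have $y([a,b])\subset U_i$.

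Let $c$ be the first maximizer of $h$ on $[a,b]$, which exists by~\ref{F1}. Then $h(c)>0\geq h(a)$, so $c>a$ and $y(c)\in(U_i\setminus S_i)\cap C$. Work in a chart at $y(c)$ on which $B_i$ is Lipschitz. By~\ref{F2}, $h$ is absolutely continuous and positive on some interval $[c',c]$ with $a<c'<c$. On this interval, $y$ stays in $(U_i\setminus S_i)\cap C$.

For almost all $t\in(c',c)$, the derivatives $\dot h(t)$ and $v\coloneqq\dot y(t)\in F(y(t))$ exist. Since $y(t+s)=y(t)+sv+o(s)$ lies in $C$, we have $v\in\mathrm T^{\M}_C(y(t))$. Since $B_i$ is Lipschitz, the same expansion and~\eqref{eq:flow} give
\begin{equation}
\label{eq:derivative}
\dot h(t)=\lim_{s\searrow0}\frac{B_i(y(t)+sv)-B_i(y(t))}{s}\leq B_i^\circ(y(t),v)\leq0.
\end{equation}
Thus $h(c')\geq h(c)$ by~\ref{F2}, which contradicts the choice of $c$.
\end{proof}

The statement of~\cite[Theorem~1]{JOMS} differs from Theorem~\ref{thm:barrier} in two ways. It requires~\eqref{eq:jump} on the larger set $D\cap S_i$, and it omits Assumption~\ref{ass:usc}. That assumption cannot be dropped.

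\begin{example}[Failure without semicontinuity]
\label{ex:usc}
Let $\M=C=\R$, $D=\varnothing$, $F(x)=\{1\}$, and $N=1$. Set $B(x)=0$ for $x\leq0$ and $B(x)=1$ for $x>0$. Then $S=(-\infty,0]$ is closed. With $U_1=\R$, the function $B$ is constant on the open set $U_1\setminus S_1=(0,\infty)$. Hence $B$ is a candidate, \eqref{eq:flow} holds, and the jump conditions are vacuous. All hypotheses of~\cite[Theorem~1]{JOMS} are met, but the solution $\phi(t,0)=t$ leaves $S$.
\end{example}

\begin{remark}[Comparison with the exit-time proof]
\label{rem:comparison}
The proof in~\cite{JOMS} integrates over an interval $[t_1,t_2]$ that begins at an exit time. It needs
\begin{enumerate}[label=(\roman*)]
\item one index $i$ such that $B_i\circ y>0$ on all of $(t_1,t_2)$;
\item the equality $B_i(y(t_1))=0$;
\item absolute continuity of $B_i\circ y$ up to $t_1$, where no Lipschitz condition is assumed;
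\item a lemma from earlier work that bounds the derivative of $B_i\circ y$.
\end{enumerate}
The proof above uses none of (i)--(iii), and (iv) is replaced by the single expansion leading to~\eqref{eq:derivative}.

Item~(i), which also appears in the proof of~\cite[Theorem~1]{MS}, does not follow from continuity alone. The smooth functions on $\R$ that equal $e^{-1/x}(1\pm2\sin(1/x))$ for $x>0$ and vanish for $x\leq0$ define $S=(-\infty,0]$, yet neither is positive on any interval $(0,\varepsilon)$. One can repair (i) by introducing a second exit time, for a single component, and (iii) by passing to a limit at that time. Choosing the first maximizer makes both repairs unnecessary.
\end{remark}

\section{Multiple Control Barrier Functions}
\label{sec:mCBF}

We now add inputs, following~\cite[Sections~3 and~5]{JOMS}. A \emph{relaxed $C^1$-control bundle} $(\M,\U,\pi)$ consists of $\M$, a topological space $\U$, and a surjection $\pi:\U\to\M$. A \emph{plant} $\hybrid_P$ on this bundle has flow and jump sets $C_P,D_P\subset\U$, and flow and jump maps with $F_P(\chi)\subset\mathrm T_{\pi(\chi)}\M$ and $G_P(\chi)\subset\M$. Its output map plays no role here. We write $X\coloneqq\pi(C_P)\cup\pi(D_P)$.

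\begin{definition}[mCBF candidate]
Let $K\subset X$ be nonempty and closed in $\M$. A function $B:\dom B\to\R^N$ is an \emph{mCBF candidate} for $\hybrid_P$ with respect to $K$ if
\begin{enumerate}
\item $\overline{\pi(C_P)}\cup\pi(D_P)\cup G_P(D_P)\subset\dom B$;
\item each $B_i$ is locally Lipschitz on an open neighborhood of $\overline{\pi(C_P)}$;
\item $K=\bigcap_{i\in\I}K_i$, where $K_i\coloneqq\{x\in X:B_i(x)\leq0\}$.
\end{enumerate}
\end{definition}

The input constraints involve a pair $\gamma=(\gamma_C,\gamma_D)$ of performance functions $\gamma_C:\pi(C_P)\to\R^N$ and $\gamma_D:\pi(D_P)\to\R^N$.

\begin{assumption}
\label{ass:gamma}
For each $i\in\I$, there is an open set $U_i\supset\{x\in\partial K:B_i(x)=0\}$ such that $\gamma_C^{(i)}\geq0$ on $(U_i\setminus K_i)\cap\pi(C_P)$. Moreover, $\gamma_D^{(i)}\geq0$ on $K_i\cap\pi(D_P)$.
\end{assumption}

For $x\in\pi(C_P)$ and $x\in\pi(D_P)$, respectively, the admissible inputs are
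\begin{align*}
\UU_C(x)&\coloneqq\{\chi\in\pi^{-1}(x)\cap C_P: B_i^\circ(x,v)\leq-\gamma_C^{(i)}(x)\ \ \forall v\in F_P(\chi),\ \forall i\in\I\},\\
\UU_D(x)&\coloneqq\{\chi\in\pi^{-1}(x)\cap D_P: B_i(g)\leq-\gamma_D^{(i)}(x)\ \ \forall g\in G_P(\chi),\ \forall i\in\I\}.
\end{align*}

\begin{definition}[mCBF]
Under Assumption~\ref{ass:gamma}, an mCBF candidate $B$ is an \emph{mCBF} for $\hybrid_P$ with respect to $(K,\gamma)$ if $F_P$, $G_P$, $\UU_C$, and $\UU_D$ have nonempty values on $C_P$, $D_P$, $\pi(C_P)$, and $\pi(D_P)$, respectively.
\end{definition}

An mCBF defines the closed-loop system $\hybrid_\UU=(C_\UU,F_\UU,D_\UU,G_\UU,\M)$, where
\begin{align*}
C_\UU&\coloneqq\dom\UU_C=\pi(C_P), & F_\UU(x)&\coloneqq\bigcup_{\chi\in\UU_C(x)}F_P(\chi),\\
D_\UU&\coloneqq\dom\UU_D=\pi(D_P), & G_\UU(x)&\coloneqq\bigcup_{\chi\in\UU_D(x)}G_P(\chi).
\end{align*}

\begin{theorem}[{Forward pre-invariance under mCBF feedback~\cite[Theorem~3]{JOMS}}]
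\label{thm:mCBF}
Let $B$ be an mCBF for $\hybrid_P$ with respect to $(K,\gamma)$, where $\gamma$ satisfies Assumption~\ref{ass:gamma}. If $G_\UU(K\cap D_\UU)\subset C_\UU\cup D_\UU$, then $K$ is forward pre-invariant for $\hybrid_\UU$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:barrier} to $\hybrid_\UU$ with $S=K$ and the sets $U_i$ of Assumption~\ref{ass:gamma}. As $C_\UU\cup D_\UU=X$, we have $S_i=K_i$. As $G_\UU(D_\UU)\subset G_P(D_P)$ and $B$ is locally Lipschitz near $\overline{C_\UU}$, Definition~\ref{def:candidate} and Assumption~\ref{ass:usc} are satisfied. By construction, $B_i^\circ(x,v)\leq-\gamma_C^{(i)}(x)$ for $v\in F_\UU(x)$, and $B_i(g)\leq-\gamma_D^{(i)}(x)$ for $g\in G_\UU(x)$. Assumption~\ref{ass:gamma} then gives~\eqref{eq:flow} and~\eqref{eq:jump}, while~\eqref{eq:land} is a hypothesis.
\end{proof}

\section{Pointwise Optimal Control Laws and Safety Filters}
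\label{sec:optimal}

The proof of the main result is now complete. This section shows that its application to safety filters also needs no outside theorem.

A single feedback law must meet both the flow and the jump constraints wherever both apply. Accordingly, define $\Gamma:X\setto\U$ by
\[
\Gamma(x)\coloneqq\begin{cases}
\UU_C(x)&\text{if }x\in\pi(C_P)\setminus\pi(D_P),\\
\UU_D(x)&\text{if }x\in\pi(D_P)\setminus\pi(C_P),\\
\UU_C(x)\cap\UU_D(x)&\text{if }x\in\pi(C_P)\cap\pi(D_P).
\end{cases}
\]
Given a cost $Q:\U\to\R$, let $\kappa(x)\coloneqq\argmin_{\chi\in\Gamma(x)}Q(\chi)$. We equip $X$ with the trace of the Borel $\sigma$-algebra of $\M$.

\begin{assumption}
\label{ass:selection}
The space $\U$ is separable and metrizable, and $Q$ is lower semicontinuous. The map $\Gamma$ has nonempty compact values and is weakly measurable; that is, $\Gamma^{-1}(O)$ is measurable for each open $O\subset\U$.
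\end{assumption}

This is implied by~\cite[Assumption~2]{JOMS}, in which $\U$ is Polish and $Q$ is continuous.

\begin{theorem}[{Measurable optimal selections; cf.~\cite[Theorem~5]{JOMS}}]
\label{thm:selection}
Under Assumption~\ref{ass:selection}, the map $\kappa$ is weakly measurable, has nonempty compact values on $X$, and admits a Borel-measurable selection $\widehat\kappa:X\to\U$.
\end{theorem}

\begin{proof}
Call $\Phi:X\setto\U$ \emph{regular} if it has nonempty compact values and $\Phi^{-1}(A)$ is measurable for each closed $A\subset\U$. A regular map is weakly measurable, because each open set is a countable union of closed sets. The map $\Gamma$ is regular: for a compatible metric $d$ and a nonempty closed set $A$, compactness gives
\[
\Gamma^{-1}(A)=\bigcap_{n\geq1}\Gamma^{-1}\bigl(\{\chi:d(\chi,A)<1/n\}\bigr).
\]

If $\Phi$ is regular and $q:\U\to\R$ is lower semicontinuous, then $\Phi_q(x)\coloneqq\argmin_{\Phi(x)}q$ is regular. Indeed, its values are nonempty and compact by~\ref{F1}. For closed $A$, the function $m_A(x)\coloneqq\min_{\Phi(x)\cap A}q$ is measurable, since $\{m_A\leq r\}=\Phi^{-1}(A\cap\{q\leq r\})$ for $r\in\R$. Hence $\Phi_q^{-1}(A)=\{m_A=m_\U\}$ is measurable.

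In particular, $\kappa=\Gamma_Q$ is regular. To break ties, take a countable base $(O_n)_{n\geq1}$ of $\U$ and set
\[
\rho\coloneqq\sum_{n\geq1}3^{-n}\mathbf 1_{O_n}.
\]
This function is lower semicontinuous, being the supremum of its lower semicontinuous partial sums. It is injective: if $O_n$ is the first set containing exactly one of two distinct points, their values differ by at least $3^{-n}-\sum_{k>n}3^{-k}>0$. Therefore $\widehat\kappa\coloneqq\kappa_\rho$ is regular and single valued, so it is a Borel-measurable selection from $\kappa$.
\end{proof}

A selection $\widehat\kappa$ from $\kappa$ defines the closed-loop system $\hybrid_{\widehat\kappa}$ with flow map $F_P\circ\widehat\kappa$ on $\{x\in X:\widehat\kappa(x)\in C_P\}$ and jump map $G_P\circ\widehat\kappa$ on $\{x\in X:\widehat\kappa(x)\in D_P\}$. The \emph{safety filter} of~\cite[Section~7]{JOMS} is the special case in which $Q\geq0$ vanishes exactly on the range of a nominal feedback law.

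\begin{theorem}[{Safety filters; cf.~\cite[Theorem~7]{JOMS}}]
\label{thm:filter}
Let $B$ be an mCBF for $\hybrid_P$ with respect to $(K,\gamma)$. Suppose that Assumptions~\ref{ass:gamma} and~\ref{ass:selection} hold and that $G_P(D_P)\subset X$. Then $\kappa$ has a Borel-measurable selection, and $K$ is forward pre-invariant for $\hybrid_{\widehat\kappa}$ for every selection $\widehat\kappa$ from $\kappa$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:selection} provides the measurable selection. Since $G_\UU(K\cap D_\UU)\subset G_P(D_P)\subset X$, Theorem~\ref{thm:mCBF} shows that $K$ is forward pre-invariant for $\hybrid_\UU$. If $\widehat\kappa(x)\in C_P$, then $x=\pi(\widehat\kappa(x))\in C_\UU$, so $\widehat\kappa(x)\in\UU_C(x)$ and $F_P(\widehat\kappa(x))\subset F_\UU(x)$. The same argument applies to jumps. Thus every solution to $\hybrid_{\widehat\kappa}$ is a solution to $\hybrid_\UU$.
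\end{proof}

\section{Conclusions}

Examining the first maximizer of a violated constraint proves the mCBF theorem of~\cite{JOMS} under its original hypotheses. It also proves the underlying certificate once upper semicontinuity near the boundary is added, and Example~\ref{ex:usc} shows that some addition is necessary. When the input constraints are compact valued and weakly measurable, minimizing the cost and then one fixed injective function yields a Borel-measurable safety filter. These results concern pre-invariance. Existence and completeness of solutions require further conditions and are not addressed here.

\end{document}
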